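\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\A{\mathbf A}
\def\G{\mathbf G}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\bc{\mathbf c}
\def\br{\mathbf r}
\def\bw{\mathbf w}
\def\bz{\mathbf z}
\def\om{\boldsymbol\omega}
\def\eps{\epsilon}
\def\J{\mathcal J}
\def\Q{\mathcal Q}
\def\V{\mathcal V}
\DeclareMathOperator{\Top}{top}

\title{The Sample Cost of the Sparsity Ratio in\\ Hard-Ridge Random Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The hard-ridge random feature expansion (HARFE) fits an order-$q$ additive function of $d$ variables by ridge regression on $s$ out of $N$ sparsely connected random features. We determine how many samples this pruning saves when the sparse ridge problem is solved to near optimality. We consider sine features with $q$-sparse Gaussian weights, inputs with i.i.d.\ subgaussian coordinates, a fixed bounded target, and bounded noise, as $d\to\infty$ with $N\gg\binom dq\log d$. For sparsity ratios $\theta=s/N\ge d^{-1/5}$, the $q$-way interactions are learned at a sample size of order $\theta\log(e/\theta)\binom dq$ and no earlier, whatever the ridge parameter. For smaller $\theta$ the lower bound holds without the logarithm. In particular, keeping a fixed percentage of the features requires order $d^q$ samples, as does keeping all of them. When $\theta\to0$ with $\theta\ge d^{-1/5}$, we find the exact limit of the learned interactions at the threshold: the retained irrelevant features act as an explicit additional ridge. For uniform or finitely supported inputs this gives the exact limiting risk, which does not depend on the noise level.
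\end{abstract}

\section{Introduction}

A random feature model \cite{RR} is a two-layer network whose hidden weights are drawn at random and then frozen. When its output layer is trained by ridge regression, its behavior in high dimensions is well understood. Components of degree $q$ require about $d^q$ samples, and the components that are not learned act as an extra ridge \cite{GMMM,MMM}. Exact learning curves are known at the critical sample sizes \cite{Mis,HLM}. The $d^q$ barrier applies even to a target with a single $q$-way interaction, since it holds for every method that is linear in the labels \cite{Hsu}.

Sparse random feature methods \cite{SRFE,CS,SHRIMP} select features using the labels, so the linear theory does not apply to them. The HARFE method of Saha, Schaeffer, and Tran \cite{HARFE} combines three ingredients. Each feature sees only $q$ of the $d$ inputs, at most $s$ of the $N$ features are retained, and the retained coefficients carry a ridge penalty $\lambda$. The guarantee in \cite{HARFE} is proved for fully connected Fourier features through the restricted isometry property, and it asks for $m\gtrsim s/(1+\lambda)$ samples up to logarithms. The experiments use sparsely connected sine features and keep about $5\%$ to $10\%$ of them. On five of the eleven real datasets, $s$ exceeds the number of samples.

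This raises the question of how far a guarantee for the model used in those experiments can go. If the sample size had to exceed $s$, a fixed percentage would make wide models useless. If it depended only on the number of terms in the target, a fixed percentage would be harmless. We show that the relevant scale is
\[
\frac{s\log(eN/s)}{n},\qquad n=N\Big/\binom dq ,
\]
which is the usual compressive sensing count divided by the number of features per set of $q$ variables. The reason is a competition. The optimizer can fit the labels with the roughly $n$ features on each relevant set of variables. It can also fit them with the $s$ irrelevant features that happen to correlate best with the residual. The ridge penalty chooses between the two, however small $\lambda$ is, and we compute the cost of each.

The closest statistical results that we know are of three kinds. Upper bounds for subset selection with shrinkage were proved in \cite{MRD}, and our Theorem~\ref{thm:upper} is an argument of that type. Sharp results for sparse regression \cite{GGWM} and for minimum $\ell^1$ and $\ell^p$ norm interpolation \cite{WDY,DRSY} are available for independent Gaussian covariates. The $\ell^1$ cost of interpolating noise, which is central in \cite{WDY}, also drives our formula. For random features, \cite{CMM} studies when non-quadratic convex penalties approach their infinite-width limit. Here the constraint is nonconvex, and all $N$ columns are functions of the same $d$ variables. We also borrow two tools from optimization: the Boolean relaxation of sparse ridge regression \cite{AFS,PWE}, and its rounding at an extreme point \cite{AdE}. See \cite{YL} for recent approximation algorithms.

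\subsection{Contributions}
All statements are asymptotic in $d$ and hold under Assumption~\ref{as:main}. Write $\theta=s/N$ and $D=\binom dq$.
\begin{itemize}
\item We prove a lower bound for every $\lambda>0$ and every solution within a constant factor of the optimal objective. No $q$-way interaction is learned if $m=o(\theta D)$, or if $\theta\ge d^{-1/5}$ and $m=o(\theta\log(e/\theta)D)$. This covers the fixed points of HARFE whenever the step size times $m\lambda$ is bounded below.
\item We show that $m\gg\theta\log(e/\theta)D$ suffices for the clipped minimizer with a suitable $\lambda$, provided $\theta D$ is at least four times the number of terms in the target. The sample size may be far smaller than $s$.
\item Our main result concerns the threshold $m\sim\alpha\,\theta\log(1/\theta)D$, with $\theta\to0$ and $\theta\ge d^{-1/5}$. It identifies the learned $q$-way interactions, including all constants. This yields a lower bound on the risk, which is an equality for uniform or finitely supported inputs.
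\end{itemize}

\section{Problem Statement and Algorithm}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the population $L^2$ norm and inner product, and $\|\cdot\|_p$ for $\ell^p$ norms of vectors. For vectors in $\R^m$, and for functions evaluated on the sample, $\langle u,v\rangle_m=m^{-1}\sum_ku_kv_k$ and $\|u\|_m^2=\langle u,u\rangle_m$. The sum of the $s$ largest squared entries of $\mathbf v$ is $\Top_s(\mathbf v)$. ``With high probability'' means with probability tending to one. Constants $C$ may change between occurrences but never depend on $d$.

\begin{definition}[Order-$q$ additive functions \cite{SRFE}]
A function is order-$q$ additive with $K$ terms if it is a sum of $K$ functions, each depending on a set of $q$ coordinates.
\end{definition}

Under a product measure $\mu_0^{\otimes d}$, every $g\in L^2$ has an orthogonal Hoeffding (ANOVA) decomposition $g=\sum_{I\subseteq[d]}g_I$. Here $g_I$ depends on the coordinates in $I$ and has mean zero in each of them. The $q$-way interactions of $g$ are $P_qg=\sum_{|Q|=q}g_Q$.

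\begin{assumption}\label{as:main}
The following are fixed as $d\to\infty$: an integer $q\ge1$; a number $\sigma>0$; a subgaussian law $\mu_0$ on $\R$ that is not a point mass; an order-$q$ additive function $f$ with $K$ bounded terms and $P_qf\ne0$; and a bounded centered noise law with variance $\nu^2\ge0$. We observe
\[
y_k=f(\x_k)+e_k,\qquad \x_k\sim\mu_0^{\otimes d},\qquad k\in[m],\quad m\ge2.
\]
The features are $\phi_j(\x)=\sin(\langle\om_j,\x\rangle+b_j)$ for $j\in[N]$. The support $Q_j$ of $\om_j$ is a uniformly random $q$-subset of $[d]$, its nonzero entries are $\mathcal N(0,\sigma^2)$, and $b_j$ is uniform on $[0,2\pi]$. All draws are independent. With $D=\binom dq$ and $n=N/D$, we assume $n/\log d\to\infty$.
\end{assumption}

These are the features of \cite[Section 4.1]{HARFE}. Let $\A=[\phi_j(\x_k)]\in\R^{m\times N}$ and $f_\bc=\sum_jc_j\phi_j$. The risk is $R(g)=\|g-f\|^2$. The sparse ridge regression problem is
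\begin{equation}\label{eq:srr}
\min\ F(\bc):=\|\y-\A\bc\|_m^2+\lambda\|\bc\|_2^2\quad\text{subject to}\quad\|\bc\|_0\le s,
\end{equation}
where $\lambda>0$. An $s$-sparse vector is \emph{$\Gamma$-optimal} if its objective is at most $\Gamma$ times the minimum. We put $\theta=s/N$ and $\ell=\log(1/\theta)$.

HARFE starts from $\bc=0$. With step size $\tau$, it selects the set $S$ of the $s$ largest entries in magnitude of
\[
(1-m\tau\lambda)\bc+\tau\A^T(\y-\A\bc),
\]
minimizes $F$ over vectors supported on $S$, and repeats. The choices suggested in \cite{HARFE} are $\tau=0.1$ and $m\lambda$ of order one. The next lemma connects the algorithm to \eqref{eq:srr}. Its case $\kappa=1$ is the optimality certificate of \cite{PWE}.

\begin{lemma}[Fixed points]\label{lem:fixed}
A fixed point of HARFE is $\kappa^{-2}$-optimal, where $\kappa=\min(1,m\tau\lambda)$.
\end{lemma}
\begin{proof}
Let $\bz=\y-\A\bc$ and $\mathbf v=\A^T\bz/m$. The normal equations give $\mathbf v_S=\lambda\bc_S$ and $\langle\bz,\y\rangle_m=F(\bc)$. Since $S$ is selected again, $\kappa|v_j|\le\min_{i\in S}|v_i|$ for $j\notin S$. Thus $\Top_s(\mathbf v)\le\kappa^{-2}\lambda^2\|\bc\|_2^2$. For every $s$-sparse $\bc'$, completing squares gives
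\[
F(\bc')\ge2t\langle\bz,\y\rangle_m-t^2\|\bz\|_m^2-t^2\Top_s(\mathbf v)/\lambda\ge(2t-t^2\kappa^{-2})F(\bc).
\]
Take $t=\kappa^2$.
\end{proof}

We record three facts about the features. First, let $\psi_j=P_q\phi_j$, so that $|\psi_j|\le2^q$ and $\|\psi_j\|\le1$. By the Chernoff bound, with high probability each support carries at most $2n$ features. We work on this event. The $\psi_j$ on different supports are orthogonal, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:top}
\|P_qf_\bc\|^2\le2n\|\bc\|_2^2\qquad\text{for all }\bc .
\end{equation}

Second, fix a support $Q$ and a bounded function $a(\om,b)$, which we call a profile. Set $c_j=a(\om_j,b_j)/n$ if $Q_j=Q$, and $c_j=0$ otherwise. Let $\E_Q$ denote the average over a feature with support $Q$. By the law of large numbers,
\begin{equation}\label{eq:lln}
\|f_\bc-\E_Q[a\phi]\|=o_P(1),\qquad n\|\bc\|_2^2=\E_Qa^2+o_P(1),\qquad\|\bc\|_1\le2\|a\|_\infty .
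\end{equation}
The functions $\E_Q[a\phi]$ are dense in $L^2(\mu_0^{\otimes Q})$. Indeed, if $g$ is orthogonal to all of them, then the measure $g\,d\mu_0^{\otimes Q}$ has zero Fourier transform.

Third, define a positive semidefinite operator on the range of $P_q$, and a number, by
\[
Tg=\sum_{|Q|=q}\E_Q\big[\langle g,\psi\rangle\psi\big],\qquad B=\sup_{\om,b}\|\psi\|^2 .
\]
The operator $T$ acts separately on each support, in a way that does not depend on $d$. The density statement gives $B>0$. Since $\mu_0$ is subgaussian, $\|\psi\|^2$ is real analytic in $(\om,b)$. It vanishes at $\om=0$, so it equals $B$ only on a null set. Hence
\begin{equation}\label{eq:pi}
\pi_\delta:=\Pr\big(\|\psi\|^2>(1-\delta)B\big)>0,\qquad\pi_\delta\to0\ \text{ as }\delta\to0 .
\end{equation}
Finally, let $\Q=\{Q:|Q|=q,\ f_Q\ne0\}$, and let $\J=\{j:Q_j\in\Q\}$ index the relevant features. Note that $|\J|\le2Kn$.

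\section{Theoretical Discussion}

We first locate the threshold and then describe the solution at the threshold. Assumption~\ref{as:main} is in force throughout. The supporting lemmas are proved in Appendix~\ref{app}.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\Gamma\ge1$. Suppose that either
\[
\text{(i) } m=o(\theta D),\qquad\text{or}\qquad\text{(ii) }\theta\ge d^{-1/5}\text{ and }m=o(\theta\log(e/\theta)D).
\]
Then $\sup\|P_qf_\bc\|\to0$ in probability, where the supremum is over all $\lambda>0$ and all $\Gamma$-optimal $\bc$. In particular, all these solutions satisfy $R(f_\bc)\ge\|P_qf\|^2-o_P(1)$.
\end{theorem}
\begin{proof}
If $\bc'$ is $s$-sparse and $\A\bc'=\y$, then $\lambda\|\bc\|_2^2\le F(\bc)\le\Gamma\lambda\|\bc'\|_2^2$. By \eqref{eq:top}, it suffices to find such a $\bc'$ with $n\|\bc'\|_2^2=o_P(1)$.

In case (i), Lemma~\ref{lem:crude} gives an interpolant of squared norm $O_P(m/N)$. Apply Lemma~\ref{lem:round} with all $z_j=\theta/2$. The result has at most $s/2+m+2\le s$ nonzero entries, and $n\|\bc'\|_2^2=O_P(m/(\theta D))$.

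In case (ii), we may pass to a subsequence and assume $m\ge\theta D/C$, since otherwise (i) applies. This forces $\theta\to0$. Lemma~\ref{lem:sharp} with $\br=\y$ then gives $n\|\bc'\|_2^2=O_P(m/(\theta\ell D))$.
\end{proof}

Because of the supremum over $\lambda$, the theorem also covers a ridge parameter chosen from the data. The next result shows that the order in (ii) cannot be raised.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $\theta D\ge4K$ and $m/(\theta\log(e/\theta)D)\to\infty$. Choose $\lambda$ so that $s\log(e/\theta)/m=o(\lambda)$ and $\lambda=o(n)$. Let $\bc^\sharp$ minimize \eqref{eq:srr}, and let $\bar f$ be $f_{\bc^\sharp}$ clipped to $[-\|f\|_\infty,\|f\|_\infty]$. Then $R(\bar f)\to0$ in probability. If $f=P_qf$, the same holds when $\bc^\sharp$ is the first HARFE iterate.
\end{theorem}
\begin{proof}
Let $\boldsymbol\xi$ be the noise vector or a vector of independent random signs. Hoeffding's inequality and the bound $\Top_s(\mathbf v)\le st+\sum_j(v_j^2-t)_+$, with $t=C\log(e/\theta)/m$, give
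\begin{equation}\label{eq:rad}
\E\Top_s(\A^T\boldsymbol\xi/m)\le Cs\log(e/\theta)/m=o(\lambda).
\end{equation}
Fix $\eps>0$. By \eqref{eq:lln} and density, there is a vector $\bc^0$, independent of the sample, with at most $2Kn\le s$ nonzero entries, $n\|\bc^0\|_2^2\le C$, and $\|f_{\bc^0}-f\|\le\eps$ with high probability. We expand $F(\bc^\sharp)\le F(\bc^0)$ and use
\[
2\langle e,f_{\bc^\sharp}\rangle_m\le\tfrac\lambda2\|\bc^\sharp\|_2^2+\tfrac2\lambda\Top_s(\A^T\mathbf e/m)
\]
to obtain $\|f_{\bc^\sharp}-f\|_m^2+\frac\lambda2\|\bc^\sharp\|_2^2\le\eps^2+o_P(1)$.

The clipped squared loss is bounded and Lipschitz. By symmetrization, contraction, and \eqref{eq:rad}, its empirical and population means differ by $o_P(1)$ uniformly over $s$-sparse $\bc$ with $\lambda\|\bc\|_2^2\le1$. Since clipping does not increase the error and $\eps$ is arbitrary, the first claim follows.

Now let $f=P_qf$, so that $\langle\phi_j,f\rangle=0$ for $j\notin\J$. On each $Q\in\Q$, the analytic function $(\om,b)\mapsto\langle\phi,f\rangle$ vanishes only on a null set. We may therefore take the profiles defining $\bc^0$ to vanish where $|\langle\phi,f\rangle|\le2\delta$, for some $\delta>0$. Each score $\langle\phi_j,\y\rangle_m$ is within $\delta$ of its mean, except with probability $2e^{-m/C}=o(\theta)$. Thus at most $2Kn+o_P(s)\le s$ scores exceed $\delta$ in magnitude, and the first step selects all of them. This includes all but $o_P(n)$ of the entries of $\bc^0$. Deleting the missing entries changes $f_{\bc^0}$ by $o_P(1)$ uniformly, and the same comparison applies.
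\end{proof}

\begin{theorem}[Exact learning curve]\label{thm:main}
Suppose that $\theta\to0$, $\theta\ge d^{-1/5}$, and
\[
\frac{m}{\theta\log(1/\theta)D}\to\alpha\in(0,\infty),\qquad\frac\lambda n\to\lambda_0\in[0,\infty).
\]
Let $\bc^\sharp$ be $(1+o(1))$-optimal, let $f^\sharp=f_{\bc^\sharp}$, and set
\[
\rho=\lambda_0+\frac{2B}\alpha,\qquad R_\rho=\big\|\rho(T+\rho)^{-1}P_qf\big\|^2 .
\]
\begin{enumerate}
\item[(a)] We have $\|P_qf^\sharp-T(T+\rho)^{-1}P_qf\|\to0$ in probability. Hence $R(f^\sharp)\ge R_\rho-o_P(1)$.
\item[(b)] If $\mu_0$ is uniform on an interval, or has finite support, or if $q=1$, then $R(f^\sharp)\to R_\rho$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
We bound the objective from above by a construction and from below by duality. The two bounds agree, and the terms left over identify the solution. Put
\[
\eta=2B/\alpha,\qquad u=(T+\rho)^{-1}P_qf,\qquad r=\rho u(\x)+e,\qquad\V=\langle u,Tu\rangle+\|r\|^2/\rho .
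\]
The function $\rho u=P_qf-Tu$ is bounded and nonzero, $\|r\|^2=R_\rho+\nu^2$, and $\langle r,P_qf+e\rangle=\rho\V$. Let $c_j^\star=\langle\psi_j,u\rangle/n$, which vanishes outside $\J$. By \eqref{eq:lln},
\begin{equation}\label{eq:star}
\|P_qf_{\bc^\star}-Tu\|=o_P(1),\qquad n\|\bc^\star\|_2^2=\langle u,Tu\rangle+o_P(1).
\end{equation}

\emph{Step 1: an upper bound on the objective.} Fix a small $\eps>0$. The limit of $f-\rho u-f_{\bc^\star}$ has no $q$-way interactions. It is therefore a finite sum of functions, each depending on a set $I$ of $q-1$ variables of $f$. Approximate each of these by a profile on $I\cup\{i\}$, where $i$ is not a variable of $f$, and average over $M$ choices of $i$. Averaging does not increase the error, and it divides the squared norm of the coefficients by $M$.

Take $M$ large and fixed, and add these coefficients to $\bc^\star$. This gives a vector $\bc^0$ that uses $O(n)=o(s)$ features on a fixed set of variables. With high probability,
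\[
\|f-f_{\bc^0}-\rho u\|\le\eps,\qquad n\|\bc^0\|_2^2\le\langle u,Tu\rangle+\eps,\qquad\|\bc^0\|_1\le C .
\]
Apply Lemma~\ref{lem:sharp} to $\br^0=\y-\A\bc^0$. It gives $\bc^1$ on other features, with $\A\bc^1=\br^0$, $\|\bc^1\|_0\le(1-\eps)s$, and $n\|\bc^1\|_2^2\le(1+10\eps+o(1))\|\br^0\|_m^2/\eta$. The vector $\bc^0+t\bc^1$ is $s$-sparse. For $t=\eta/(\eta+\lambda/n)$ we have
\[
\frac n\lambda(1-t)^2+\frac{t^2}\eta=\frac1{\eta+\lambda/n}\to\frac1\rho .
\]
Evaluating $F$ at this vector and letting $\eps\to0$ yields
\begin{equation}\label{eq:primal}
\frac n\lambda F(\bc^\sharp)\le\V+o_P(1).
\end{equation}
In particular, $n\|\bc^\sharp\|_2^2\le\V+o_P(1)$ and $\|f^\sharp\|_m=O_P(1)$.

\emph{Step 2: a lower bound on the objective.} Let $V$ be the span of all polynomials that involve at most $q-1$ variables and have degree at most $p=\lceil\log^3d\rceil$ in each. Let $\Pi$ be the orthogonal projection onto $V$, and $V_1$ its unit ball. With $h=\Pi(f^\sharp-f)$, write
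\begin{equation}\label{eq:split}
f^\sharp-f=P_q(f^\sharp-f)+h+\Delta .
\end{equation}
By Lemma~\ref{lem:low}, $\|\Delta\|+\|\Delta\|_m=o_P(1)$. Let $\bar h\in V_1$ be random with $\|\bar h\|_m=O_P(1)$, and put $w=r-\bar h$. Completing a square gives
\[
\frac n\lambda F(\bc^\sharp)\ge\frac2\rho\big\langle w,\ P_qf+e-P_qf^\sharp-h-\Delta\big\rangle_m-\frac{\lambda}{n\rho^2}\|w\|_m^2+n\|\bc^\sharp\|_2^2 .
\]
The law of large numbers and Lemma~\ref{lem:low} give
\[
\langle w,P_qf+e\rangle_m=\rho\V+o_P(1),\quad\langle r,h\rangle_m=o_P(1),\quad\sum_{j\in\J}\big(\langle w,\psi_j\rangle_m-\rho nc_j^\star\big)^2=o_P(n).
\]
Let $\bc'$ be the part of $\bc^\sharp$ outside $\J$. Completing the square on $\J$ and using \eqref{eq:star}, we obtain
\begin{equation}\label{eq:dual}
\begin{split}
\frac n\lambda F(\bc^\sharp)\ge{}&2\V-\langle u,Tu\rangle+n\|\bc^\sharp_\J-\bc^\star\|_2^2+\frac2\rho\langle\bar h,h\rangle_m-\frac{\lambda_0}{\rho^2}\|w\|_m^2\\
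&+n\|\bc'\|_2^2-\frac2\rho\langle w,P_qf_{\bc'}\rangle_m-o_P(1).
\end{split}
\end{equation}

\emph{Step 3: proof of (a).} Take $\bar h=0$. Lemma~\ref{lem:score} and the inequality $2ab\le a^2+b^2$ give
\[
\frac2\rho\langle r,P_qf_{\bc'}\rangle_m\le\frac\eta{\rho^2}\|r\|^2+\frac nB\sum_j\|\psi_j\|^2(c'_j)^2+o_P(1).
\]
Since $\lambda_0+\eta=\rho$, the constant terms in \eqref{eq:dual} add up to $\V$. Comparing with \eqref{eq:primal} leaves
\begin{equation}\label{eq:slack}
n\|\bc^\sharp_\J-\bc^\star\|_2^2+n\sum_j\Big(1-\frac{\|\psi_j\|^2}B\Big)(c_j')^2=o_P(1).
\end{equation}
By \eqref{eq:top} and \eqref{eq:star}, the features in $\J$ contribute $Tu+o_P(1)$ to $P_qf^\sharp$.

Fix $\delta>0$. By \eqref{eq:slack} and \eqref{eq:top}, the features outside $\J$ with $\|\psi_j\|^2\le(1-\delta)B$ contribute $o_P(1)$. With high probability, each support carries at most $2\pi_\delta n$ of the remaining features. As in \eqref{eq:top}, their contribution has squared norm at most $2\pi_\delta n\|\bc^\sharp\|_2^2\le2\pi_\delta\V+o_P(1)$. Let $\delta\to0$ and use \eqref{eq:pi}.

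\emph{Step 4: proof of (b).} Take $\bar h=h/\max(1,\|h\|)$. By Lemmas~\ref{lem:low} and~\ref{lem:unif},
\[
\langle\bar h,h\rangle_m\ge\|\bar h\|_m^2=\|\bar h\|^2+o_P(1),\qquad\|w\|_m^2=\|r\|^2+\|\bar h\|^2+o_P(1),
\]
and
\[
\frac2\rho\langle w,P_qf_{\bc'}\rangle_m\le n\|\bc'\|_2^2+\frac\eta{\rho^2}\big(\|r\|^2+\|\bar h\|^2\big)+o_P(1).
\]
The right side of \eqref{eq:dual} is therefore at least $\V+\|\bar h\|^2/\rho-o_P(1)$. By \eqref{eq:primal}, $\|h\|=o_P(1)$. The claim follows from \eqref{eq:split} and part (a).
\end{proof}

In the units of \eqref{eq:srr}, the theorem says that the relevant features are fitted as in population ridge regression with the parameter
\[
\lambda+\frac{2B\,s\log(N/s)}m ,
\]
and that learning requires this number to be small compared with $n$. The quantity $2s\log(N/s)/m$ is familiar from sparse regression, where it multiplies the noise variance. Here it produces bias, and $\nu$ does not appear in the limit at all. When $\lambda_0=0$, the training error tends to zero by \eqref{eq:primal}, so under the hypotheses of (b) the noise is fitted at no cost in risk. Since $R_\rho$ is nondecreasing in $\rho$, this is also the best choice of $\lambda_0$.

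The results also indicate the limit of a sample condition of the form $m\gtrsim s/(1+\lambda)$ in the present model. By Theorem~\ref{thm:upper}, dividing by a large $\lambda$ is legitimate as long as $\lambda=o(n)$. By Theorem~\ref{thm:lower}, no choice of $\lambda$ brings the sample size below the order $s/n$.

\section{Examples}

\subsection{A Single Interaction on the Cube}
Let $\mu_0$ be uniform on $\{-1,1\}$ and $f(\x)=x_1\cdots x_q$. For a feature with support $Q$,
\[
\psi=\sin(b+q\pi/2)\prod_{i\in Q}x_i\sin\omega_i .
\]
Thus $B=1$, and $T$ is multiplication by $\frac12\big((1-e^{-2\sigma^2})/2\big)^q$. In the regime of Theorem~\ref{thm:main}, with $\lambda=o(n)$ and any bounded noise,
\[
R(f^\sharp)=\Big(1+\frac m{m_\star}\Big)^{-2}+o_P(1),\qquad m_\star=4\Big(\frac2{1-e^{-2\sigma^2}}\Big)^q\,\frac sN\log\Big(\frac Ns\Big)\binom dq .
\]

\subsection{Gaussian Inputs}
Let $\mu_0=\mathcal N(0,\gamma^2)$ and $t_i=e^{-\gamma^2\omega_i^2}$. A direct computation gives
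\[
\max_b\|\psi\|^2=\frac12\Big(1+\prod_{i\in Q}t_i\Big)\prod_{i\in Q}(1-t_i).
\]
Hence $B=1/2$ and $\rho=\lambda_0+1/\alpha$. The supremum is approached only as all $|\omega_i|\to\infty$. By \eqref{eq:slack}, the coefficient mass on irrelevant variables moves to high frequencies.

\subsection{A Fixed Percentage}
Let $f=P_qf$. If $5\%$ of the features are retained and $m=o(d^q)$, Theorem~\ref{thm:lower} shows that no near-minimizer improves asymptotically on predicting zero. This holds for every $\lambda$ and however large $N$ is. If instead $s=\lceil4Kn\rceil$, then Theorem~\ref{thm:upper} applies with the same features, and one HARFE step followed by clipping is consistent as soon as $m/\log d\to\infty$.

\section{Summary}

For the sparsely connected sine features of Assumption~\ref{as:main}, the sample size needed by sparse ridge regression is governed by the sparsity ratio. It has order $\theta\log(e/\theta)\binom dq$ for $\theta\ge d^{-1/5}$, and it has this order up to the logarithm down to $\theta=4K/\binom dq$. This suggests choosing $s$ as a multiple of $N/\binom dq$ rather than as a percentage of $N$.

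Our results have three limitations. The exact curve requires $\theta\to0$ with $\theta\ge d^{-1/5}$, so for a fixed ratio we determine only the order of the threshold. For Gaussian inputs with $q\ge2$, we determine the $q$-way interactions but not the lower-order part of the fit. Finally, the lower bounds concern near-minimizers of \eqref{eq:srr}, including the fixed points in Lemma~\ref{lem:fixed}, and do not apply to iterates whose objective is far from optimal.

\appendix
\section{Key Results}\label{app}

We quote two concentration theorems. Their constants are universal.

\begin{theorem}[Sample covariance, Theorem 3.1 of \cite{RV}]\label{thm:rv}
Let $Y_1,\dots,Y_m$ be i.i.d.\ random vectors with $\|Y_1\|_2\le M$ and $\|\E Y_1Y_1^T\|_{2\to2}\le1$. If $a=CM\sqrt{\log m/m}<1$, then $\E\|m^{-1}\sum_kY_kY_k^T-\E Y_1Y_1^T\|_{2\to2}\le a$.
\end{theorem}

\begin{theorem}[Talagrand's convex concentration, see \cite{Led}]\label{thm:tal}
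If $\bz$ has independent coordinates in $[-1,1]$ and $g$ is convex and $L$-Lipschitz, then $\Pr(|g(\bz)-\E g(\bz)|>t)\le C\exp(-t^2/(CL^2))$.
\end{theorem}

\subsection{The Cost of Interpolation}

The first lemma is the standard extreme point argument; compare \cite{AdE}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\bc\in\R^N$, and let $z_j\in(0,1]$ for $j$ in its support. There is $\bc'$, supported within the support of $\bc$, with
\[
\A\bc'=\A\bc,\qquad\|\bc'\|_0\le\sum_jz_j+m+2,\qquad\|\bc'\|_2^2\le\sum_jc_j^2/z_j .
\]
\end{lemma}
\begin{proof}
Let $\A_j$ be the $j$th column. Consider the vectors $(t_j)$ with entries in $[0,1]$ such that
\[
\sum_jt_j\frac{c_j}{z_j}\A_j=\A\bc,\qquad\sum_jt_j=\sum_jz_j,\qquad\sum_jt_j\frac{c_j^2}{z_j^2}=\sum_j\frac{c_j^2}{z_j}.
\]
This polytope contains $(z_j)$, and a vertex has at most $m+2$ fractional entries. Take $c_j'=t_jc_j/z_j$ at a vertex.
\end{proof}

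Let $W=\{i\in[d]:i>d/2\}$ and $U=\{i:d/4<i\le d/2\}$. The distance estimate in the next proof follows the approach to random tensors in \cite{Ver}.

\begin{lemma}[Interpolation without selection]\label{lem:crude}
Let $m=o(D)$. Let $\bw\in\R^m$ be determined by the features, the noise, and the input coordinates outside $W$. With high probability there is $\bc$, using only features supported in $W$, such that $\A\bc=\bw$. It can be chosen with $\|\bc\|_2^2\le O_P(1)\|\bw\|_2^2/N$.
\end{lemma}
\begin{proof}
Choose disjoint blocks $W_0,\dots,W_q\subset W$ of equal size $d'\asymp d$.

We first remove the mean of $\bw$. Let $g$ be the average of $\sin(b_j)\phi_j$ over the features supported in $W_0$, whose number is of order $N$. We have $|g|\le1$ and
\[
\E_Q[\sin(b)\phi(\x)]=\tfrac12\exp\Big(-\tfrac{\sigma^2}2\sum_{i\in Q}x_i^2\Big).
\]
By Jensen's inequality and the law of large numbers, $\langle g,1\rangle_m\ge1/C$ with high probability. Subtracting a multiple of $g$ therefore makes $\bw$ orthogonal to $\mathbf1$. This multiplies $\|\bw\|_2$ by at most $C$, and the coefficients used have squared norm at most $C\|\bw\|_2^2/N$. So assume $\bw\perp\mathbf1$. It does not depend on the coordinates in $W_1\cup\dots\cup W_q$.

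Two distinct translates of $e^{-\sigma^2x^2/2}$ are linearly independent in $L^2(\mu_0)$. Some combination $\varphi$ of them therefore has mean zero and variance one. Since
\[
2\E_Q[\phi(\mathbf t)\phi(\x)]=\prod_{i\in Q}e^{-\sigma^2(x_i-t_i)^2/2},
\]
there is a bounded profile $a$ with $\E_Q[a\phi(\x)]=\prod_{i\in Q}\varphi(x_i)$. Consider the $D'=(d')^q\asymp D$ supports with one element in each of $W_1,\dots,W_q$. Define $\G\in\R^{m\times D'}$ by
\[
G_{kQ}=\frac1n\sum_{j:Q_j=Q}a(\om_j,b_j)\phi_j(\x_k).
\]
By Bernstein's inequality and $n/\log d\to\infty$, we have $\max_{k,Q}|G_{kQ}-\prod_{i\in Q}\varphi(x_{ki})|=o_P(1)$. Thus, uniformly in $k$, row $k$ is within $o_P(\sqrt{D'})$ of the tensor $\boldsymbol\zeta=\bz^1\otimes\dots\otimes\bz^q$, where $\bz^l=(\varphi(x_{ki}))_{i\in W_l}$.

This tensor is isotropic, and $\|\boldsymbol\zeta\|_2\ge0.9\sqrt{D'}$ except with probability $Ce^{-d/C}$. The projection $P$ onto the span of the other rows is independent of $\boldsymbol\zeta$. Given $P$, we therefore have $\E\|P\boldsymbol\zeta\|_2\le\sqrt m=o(\sqrt{D'})$. The function $\|P\boldsymbol\zeta\|_2$ is convex and $Cd^{(q-1)/2}$-Lipschitz in each $\bz^l$, and so are its averages over the other blocks. Applying Theorem~\ref{thm:tal} one block at a time gives $\|P\boldsymbol\zeta\|_2\le0.2\sqrt{D'}$ except with probability $Ce^{-d/C}$.

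Let $\mathcal E$ be the event that every row of $\G$ has distance at least $\sqrt{D'}/2$ from the span of the others. A union bound shows that $\mathcal E$ has high probability. The diagonal entries of $(\G\G^T)^{-1}$ are the inverse squares of these distances, so its trace is at most $4m/D'$ on $\mathcal E$.

Given the features, the rows of $\G$ are i.i.d. The conditional mean of $(\G\G^T)^{-1}1_{\mathcal E}$ therefore commutes with all permutations. On $\mathbf1^\perp$ it acts as a scalar, which is at most $4m/((m-1)D')\le8/D'$. Since $\bw$ and $\G$ are conditionally independent, Markov's inequality shows that the least-norm solution of $\G\boldsymbol\beta=\bw$ has $\|\boldsymbol\beta\|_2^2\le O_P(1)\|\bw\|_2^2/D$. Take $c_j=\beta_{Q_j}a(\om_j,b_j)/n$, so that $\|\bc\|_2^2\le C\|\boldsymbol\beta\|_2^2/n$.
\end{proof}

Selection reduces the cost by a factor of order $\ell$.

\begin{lemma}[Interpolation with selection]\label{lem:sharp}
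Suppose that $\theta\to0$, $\theta\ge d^{-1/5}$, and $\theta D/C\le m\le C\theta\ell D$. Let $\br\in\R^m$ be determined by the features, the noise, and the input coordinates $i\le d/4$. Assume that $\|\br\|_\infty\le C$ and $\|\br\|_m\ge1/C$ with high probability. For fixed $\eps\in(0,1/20)$, with high probability there is $\bc$, using only features supported in $U\cup W$, such that
\[
\A\bc=\br,\qquad\|\bc\|_0\le(1-\eps)s,\qquad\|\bc\|_2^2\le(1+10\eps)\frac{\|\br\|_2^2}{2Bs\ell}.
\]
\end{lemma}
\begin{proof}
Condition on $\br$ and the features. Let $J$ index the features with $Q_j\subset U$ and $\|\psi_j\|^2>(1-\eps)B$. By \eqref{eq:pi}, we may assume $|J|\asymp N$. Put $\bar\br=\br/\|\br\|_2$ and
\[
\xi_j=\sum_k\bar r_k\psi_j(\x_k)/\|\psi_j\|,\qquad j\in J .
\]
This is a sum of $m$ independent centered terms bounded by $C/\sqrt m$, and its variance is one. For any sum $\xi$ of $m$ such terms, Lindeberg's replacement argument gives
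\begin{equation}\label{eq:lind}
\big|\E g(\xi)-\E g\big(\sqrt{\operatorname{Var}\xi}\,Z\big)\big|\le C\|g'''\|_\infty/\sqrt m,\qquad Z\sim\mathcal N(0,1).
\end{equation}

Let $t=\sqrt{2(1-\eps)\ell}$. Let $\chi$ be odd and nondecreasing, equal to $0$ on $[0,t]$ and to $1$ on $[t+1,\infty)$, with its first four derivatives bounded by an absolute constant. Put $\vartheta=\E|\chi(Z)|$. For large $d$,
\[
\vartheta\ge\theta^{1-\eps/2},\qquad\min(m,d)\,\vartheta^2\ge d^{2/5}/C,\qquad\E\chi'(Z)=\E Z\chi(Z)\ge t\vartheta .
\]
Define
\[
\zeta_j=\chi(\xi_j)-\E\chi(\xi_j),\qquad\beta=\frac{\|\br\|_2}{\E\chi'(Z)\sum_{j\in J}\|\psi_j\|}\le\frac{C\sqrt m}{N\vartheta},\qquad\tilde c_j=\beta\zeta_j\quad(j\in J).
\]
By \eqref{eq:lind} and oddness, $\E\chi(\xi_j)=O(m^{-1/2})$. Since $|\chi|$ is also smooth, $\E|\zeta_j|=\vartheta+O(m^{-1/2})=(1+o(1))\vartheta$.

We show that $\tilde\bc$ nearly interpolates. Fix $k$, and let $\xi_j^-$ be $\xi_j$ without its $k$th term. Taylor expansion around $\xi_j^-$, followed by \eqref{eq:lind} for $\chi'$, gives
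\[
\E[\phi_j(\x_k)\zeta_j]=\bar r_k\|\psi_j\|\,\E\chi'(\xi_j^-)+O(1/m)=\bar r_k\|\psi_j\|\,\E\chi'(Z)+O(1/m).
\]
Hence $\E(\A\tilde\bc)_k=r_k+O(\beta N/m)$. For the covariance of $\phi_j(\x_k)\zeta_j$ and $\phi_{j'}(\x_k)\zeta_{j'}$ there are three cases.
\begin{itemize}
\item If the supports are disjoint, the covariance is zero.
\item If they are equal, it is at most $C\vartheta$. There are at most $2nN$ such pairs.
\item Otherwise it is at most $C/m$, and there are at most $CN^2/d$ such pairs.
\end{itemize}
To verify the last bound, choose $i\in Q_j\setminus Q_{j'}$ and condition on all input coordinates other than $i$. The terms of $\xi_j^-$ remain independent and centered, because $\psi_j$ has mean zero in each variable. By \eqref{eq:lind} and oddness, $\chi(\xi_j^-)$ has conditional mean $O(m^{-1/2})$. It is conditionally independent of $\phi_j(\x_k)$ and differs from $\zeta_j$ by $O(m^{-1/2})$. Thus $\phi_j(\x_k)\zeta_j$ has conditional mean $O(m^{-1/2})$, and this remains true if we condition only on the coordinates in $Q_j\cap Q_{j'}$. The same holds for $j'$. Given those coordinates the two variables are independent, which proves the bound.

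Summing the squared bias and the covariances gives
\[
\E\|\A\tilde\bc-\br\|_m^2\le C\Big(\frac1{m\vartheta^2}+\frac m{D\vartheta}+\frac1{d\vartheta^2}\Big)\le C\big(d^{-2/5}+\ell\theta^{\eps/2}\big)=o(1/\ell).
\]
Counting pairs with intersecting supports also gives $\operatorname{Var}\sum_j|\zeta_j|\le CN^2/d=o(N^2\vartheta^2)$. Therefore
\[
\|\tilde\bc\|_1=(1+o_P(1))\beta|J|\vartheta\le(1+o_P(1))\frac{\|\br\|_2}{(1-\eps)\sqrt{2B\ell}} .
\]

The error $\br-\A\tilde\bc$ does not depend on the coordinates in $W$. Lemma~\ref{lem:crude} interpolates it with a vector $\hat\bc$ satisfying $\|\hat\bc\|_2^2=o_P(m/(N\ell))$. Apply Lemma~\ref{lem:round} to $\tilde\bc+\hat\bc$. Take $z_j=\eps\theta$ on the support of $\hat\bc$, and $z_j=(1-3\eps)s|\tilde c_j|/\|\tilde\bc\|_1$ on the support of $\tilde\bc$. The latter weights are at most $C\theta/\vartheta\to0$. Since $m\le Cs\ell/n=o(s)$, the result has at most $(1-\eps)s$ nonzero entries. Its squared norm is at most
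\[
\frac{\|\tilde\bc\|_1^2}{(1-3\eps)s}+o_P\Big(\frac m{s\ell}\Big).
\]
Finally, $(1-\eps)^{-2}(1-3\eps)^{-1}<1+10\eps$.
\end{proof}

\subsection{Estimates for the Dual Bound}

In this subsection we use the hypotheses and notation of Theorem~\ref{thm:main} and its proof. In particular, $m\ge d^{q-1/5}$ for large $d$, and $\dim V\le d^{q-1+o(1)}$.

Put $\Lambda=N\log^2m/m$, so that $\Lambda/n\le Cd^{1/5}\log^2d$. Given the features, let $\Phi(\x)$ be the vector of the $\phi_j(\x)$ or of the $\psi_j(\x)$, and let $\Sigma=\E\Phi\Phi^T$. Apply Theorem~\ref{thm:rv} to $(\Sigma+\Lambda)^{-1/2}\Phi(\x)$, whose squared norm is at most $Cm/\log^2m$. With high probability, for all $\bc$,
\begin{equation}\label{eq:emp}
\|f_\bc\|^2\le2\|f_\bc\|_m^2+\Lambda\|\bc\|_2^2,\qquad\|P_qf_\bc\|_m^2\le2\|P_qf_\bc\|^2+\Lambda\|\bc\|_2^2 .
\end{equation}

\begin{lemma}[Lower-order terms]\label{lem:low}
If $n\|\bc^\sharp\|_2^2$ and $\|f^\sharp\|_m$ are $O_P(1)$, then the terms in \eqref{eq:split} satisfy $\|\Delta\|+\|\Delta\|_m=o_P(1)$ and $\|h\|=O_P(d^{1/10}\log d)$. Moreover, every bounded function $g(\x,e)$ that is orthogonal to $V$ and independent of the sample satisfies
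\[
\E\sup_{v\in V_1}\langle g,v\rangle_m^2\le\|g\|_\infty^2\dim V/m\le\|g\|_\infty^2\,d^{-4/5+o(1)} .
\]
\end{lemma}
\begin{proof}
The last claim follows by summing variances over an orthonormal basis of $V$. The bound on $h$ follows from \eqref{eq:emp}.

Let $\Delta_j=(I-\Pi-P_q)\phi_j$, which has norm at most one. The operator $I-\Pi-P_q$ annihilates the degree-$p$ Taylor polynomial of $\phi_j$. If $\|\om_j\|_2\le\log d$, the subgaussian moment bounds give
\[
\|\Delta_j\|\le\frac{\|\langle\om_j,\x\rangle^{p+1}\|}{(p+1)!}\le\Big(\frac{C\log d}{\sqrt p}\Big)^{p+1}\le2^{-p}.
\]
The event $\|\om_j\|_2>\log d$ has probability at most $C\exp(-\log^2d/C)$. Thus $\E\sum_j\|\Delta_j\|^2=\E\sum_j\|\Delta_j\|_m^2=o(n)$. By the Cauchy--Schwarz inequality, $\sum_jc_j^\sharp\Delta_j$ is $o_P(1)$ in both norms. So is $(I-\Pi-P_q)f$, because polynomials are dense in $L^2$ of a subgaussian measure.
\end{proof}

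\begin{lemma}[Irrelevant features]\label{lem:score}
Let $w=r-v$, where $v\in V_1$ is deterministic and $\|w\|_\infty\le d^{-1/3}\sqrt m$. Uniformly over $s$-sparse $\bc$ that vanish on $\J$ and satisfy $n\|\bc\|_2^2\le C$,
\[
\langle w,P_qf_\bc\rangle_m\le\sqrt\eta\,\|w\|\Big(\frac nB\sum_j\|\psi_j\|^2c_j^2\Big)^{1/2}+o_P(1).
\]
The convergence holds conditionally on the features, at a rate that does not depend on them or on $v$.
\end{lemma}
\begin{proof}
Let $w^Q$ be $w$ averaged over the coordinates in $Q$. Each Hoeffding component of $w$ has order at most $q$, so it meets at most $q^2D/d$ supports. Hence $\sum_Q\|w-w^Q\|^2\le CD/d$. For $j\notin\J$, both $w$ and $w^{Q_j}$ are orthogonal to $\psi_j$. It follows that
\[
\E\sum_{j\notin\J}\langle\psi_j,w-w^{Q_j}\rangle_m^2\le\frac{CN}{dm}=o(n).
\]

Fix $\delta\in(0,1)$, and put
\[
X_j=\sqrt m\,\langle\psi_j,w^{Q_j}\rangle_m,\qquad\sigma_j=(\|\psi_j\|+\delta)\|w\|,\qquad t_j=\sqrt{2\ell}/\sigma_j .
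\]
The two factors in $X_j$ are independent, so $\operatorname{Var}X_j\le\|\psi_j\|^2\|w\|^2$. The summands of $t_jX_j$ are $O(\sqrt\ell\,d^{-1/3})=o(1)$. Therefore
\[
\E e^{\pm t_jX_j}\le\exp\big((1+o(1))t_j^2\operatorname{Var}X_j/2\big)\le e^\ell
\]
for large $d$. Since $x_+^2\le e^x$,
\[
\E\big(|X_j|-\sigma_j\sqrt{2\ell}\big)_+^2\le2t_j^{-2}e^{-\ell}\le C\theta/\ell .
\]
Now $N\theta/(m\ell)=o(n)$. Combining the estimates gives $|\langle\psi_j,w\rangle_m|\le\sigma_j\sqrt{2\ell/m}+E_j$ with $\E\sum_{j\notin\J}E_j^2=o(n)$. By the Cauchy--Schwarz inequality and sparsity,
\[
\langle w,P_qf_\bc\rangle_m\le\sqrt{2s\ell/m}\,\Big(\sum_j\sigma_j^2c_j^2\Big)^{1/2}+o_P(1).
\]
Use $2s\ell/m=(1+o(1))n\eta/B$ and let $\delta\to0$.
\end{proof}

In Step 4 the function $\bar h$ depends on the sample, so we need a uniform version. Define
\[
Z(v)=\sup\big\{\langle r-v,P_qf_\bc\rangle_m:\ \|\bc\|_0\le s,\ \bc_\J=0,\ n\|\bc\|_2^2\le1\big\}.
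\]

\begin{lemma}[Uniformity]\label{lem:unif}
Under the hypotheses of Theorem~\ref{thm:main}(b),
\[
\sup_{v\in V_1}\big|\|v\|_m^2-\|v\|^2\big|=o_P(1),\qquad\sup_{v\in V_1}\big(Z(v)-\sqrt\eta\,\|r-v\|\big)\le o_P(1).
\]
\end{lemma}
\begin{proof}
We first show that every $v\in V_1$ satisfies
\begin{equation}\label{eq:hyper}
\|v\|_\infty^2\le d^{q-1+o(1)},\qquad\|v\|_{L^4}\le d^{o(1)} .
\end{equation}
This is trivial for $q=1$. In the other cases, univariate polynomials of degree at most $p$ satisfy $\|g\|_{L^\infty(\mu_0)}\le Cp\|g\|$. For the uniform law, this follows by expanding in Legendre polynomials. Hence $\|v_I\|_\infty\le(Cp)^q\|v_I\|$ for each Hoeffding component, and summing over $|I|<q$ gives the first bound.

For martingale differences, Burkholder's inequality gives $\|\sum_id_i\|_{L^4}^2\le C\sum_i\|d_i\|_{L^4}^2$. Apply it after grouping the components by the largest element of $I$, then by the second largest, and so on. This gives $\|v\|_{L^4}^2\le C\sum_I\|v_I\|_{L^4}^2$, and the second bound follows.

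By \eqref{eq:hyper} and Theorem~\ref{thm:rv}, the first supremum in the lemma has mean at most $d^{-2/5+o(1)}$. Let $[v]$ denote $v$ clipped at $M=d^{2/15}$. We have $(v-[v])^2\le v^2-[v]^2$ and $\|v\|^2-\|[v]\|^2\le\|v\|_{L^4}^4/M^2$. Symmetrization and contraction give
\[
\E\sup_{v\in V_1}\big|\|[v]\|_m^2-\|[v]\|^2\big|\le CM\sqrt{\dim V/m}.
\]
Together with \eqref{eq:emp} and \eqref{eq:top}, these estimates show that with high probability
\begin{equation}\label{eq:good}
\sup_{V_1}\|v\|_m\le2,\qquad\sup_{V_1}\|v-[v]\|_m\le d^{-2/15+o(1)},\qquad\sup_{n\|\bc\|_2^2\le1}\|P_qf_\bc\|_m\le d^{1/10+o(1)} .
\end{equation}

Condition on the features and fix $\eps>0$. Define $Z'$ like $Z$, using an independent sample of size $m$. By \eqref{eq:hyper}, Lemma~\ref{lem:score} applies to each fixed $v\in V_1$. For large $d$, it gives $Z'(v)\le\sqrt\eta\|r-v\|+\eps$ with probability at least $1/2$. Consequently,
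\[
\Pr\big(\exists v\in V_1:Z(v)>\sqrt\eta\|r-v\|+2\eps\big)\le2\,\Pr\big(\exists v\in V_1:Z(v)-Z'(v)>\eps\big).
\]
Exchange the $k$th points of the two samples according to independent random signs. This preserves their joint law. Condition on the pooled sample, which satisfies \eqref{eq:good} with high probability. For every choice of signs, each half then satisfies \eqref{eq:good} up to a factor $\sqrt2$.

Take a $(1/d)$-net of $V_1$ with at most $(3d)^{\dim V}=\exp(d^{q-1+o(1)})$ points. Replacing $v$ by a nearby net point and clipping it changes $Z$ and $Z'$ by at most $d^{-1/30+o(1)}$. For a clipped net point, $Z$ is a supremum of affine functions of the signs. Its Lipschitz constant is at most $Md^{1/10+o(1)}/\sqrt m$. The same is true of $Z'$, and the two have the same conditional mean. By Theorem~\ref{thm:tal}, they differ by more than $\eps/2$ with probability at most
\[
C\exp\big(-m\,d^{-7/15-o(1)}\big)\le C\exp\big(-d^{q-2/3-o(1)}\big).
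\]
A union bound over the net completes the proof.
\end{proof}

\end{document}
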